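# One Label or Full Degree: A Dichotomy for Learning Large-Margin Binary Energies, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

How many pixels of each training image must be labelled before a model that predicts by energy minimization can be learned in polynomial time? We answer this for every finite family $\Gamma$ of potentials on binary variables, used together with arbitrary unary terms. The energy is an unknown non-negative mixture of known input-dependent terms, the labels minimize it with an inverse-polynomial margin, and the revealed pixels are uniformly random. If all potentials in $\Gamma$ are submodular, one label per image suffices, whatever their order. Otherwise, let $r$ be the largest polynomial degree in $\Gamma$. Then $r$ labels suffice given a minimization oracle. Under the learning with errors (LWE) assumption, $r-1$ labels do not, even for mixtures that can be minimized in polynomial time. The submodular algorithm also handles noisy labels: it trains the min-norm layer of Djolonga and Krause to the global optimum of their bi-level likelihood when the pixel marginals are well specified. Under LWE, no such guarantee is possible for exact Gibbs marginals, already for graph cuts on unions of cycles.

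## 1 Introduction

Structured models are attractive partly because they promise to save labels. Djolonga and Krause [1] gave a striking illustration. They turned submodular minimization into a differentiable layer and trained a segmentation model with it from $0.1\%$ of the pixel labels. Their theory describes the derivative of the layer. It leaves open whether training can be guaranteed to succeed, and whether submodularity offers the learner anything beyond fast inference.

Consider segmenting an image $\mathbf x$ with pixels $V=\{1,\dots,n\}$. The predicted foreground minimizes an energy

$$F_{\boldsymbol\theta}(A;\mathbf x)=G_0(A;\mathbf x)+\sum_{j=1}^d\theta_jG_j(A;\mathbf x),\qquad A\subseteq V,\tag{1}$$

where the $G_j$ are known and $\boldsymbol\theta$ must be learned. With complete annotations, standard methods compare the features $G_j$ of the predicted and the true segmentation. Now suppose that each image comes with a single label. We never see both ends of an edge, so we never observe whether it is cut. A potential that rewards agreement among a hundred pixels seems further out of reach still.

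We show that one label is nevertheless enough for submodular potentials, and that they are the only exception. For any other finite family, in the worst case and under LWE, the learner must see as many pixels at once as the degree of the potentials. For example, allowing repulsive edges next to the hundred-pixel potential raises the requirement from one label per image to one hundred. This holds even when inference stays easy.

**Related work.** The layer of [1] outputs the variational marginals of [2]. Shpakova and Bach [3] showed that maximizing the corresponding likelihood bound typically gives degenerate parameters, and they treated missing data by non-convex optimization. Structured learning from partial annotations has been approached by non-convex large-margin training [4] and by statistically consistent kernel methods [5]. Aswani et al. [6] showed that fitting a convex program to noisy solutions is NP-hard in general, and that the usual convex surrogates are inconsistent. None of these works determines the number of labels per example needed for efficient learning. For *inference*, submodularity is the known boundary of tractability when unary terms are unrestricted [7]. Our lower bound does not follow from that result, because our instances have polynomial-time inference.

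Our positive results adapt established ideas. For one output the update is that of GLMtron [8]. Its analysis is in the spirit of defensive forecasting [9], loss outcome indistinguishability [10, 11] and pseudo-linear regression [12]. Omitting the solver's Jacobian is known as Jacobian-free backpropagation [13]. The $r$-label algorithm is the structured perceptron [14] with importance weights.

The lower bounds follow the cryptographic approach of Kearns and Valiant [15]. We borrow masking against probes from [16], the key-dependent-message simulation from [17] and gadget decoding from [18]. The new difficulty is that an energy minimizer has no private randomness, so the masks must be decrypted by the very computation that they hide.

**Contributions.** Our main result is the dichotomy in §4 (Theorem 3), for binary labels with a margin, whose lower bound assumes LWE. Its submodular half comes from §3. There we give a polynomial-time update for the layer of [1], with a guarantee for arbitrary data that is global optimality in the well-specified case. We also extend the guarantee to nonlinear classes with an agnostic learner for their marginal gains. In §5 we show that the true gradient can be uninformative where this update succeeds. We also show that, under LWE, exact marginals cannot be learned from one label. The latter gives a computational reason, complementing Wainwright's [19], to train the approximate model. Remaining proofs are in Appendix A.

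## 2 Background

A function $F:2^V\to\mathbb R$ is *submodular* if $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$ for all $A,B$. We normalize $F(\emptyset)=0$, and write $F(i\mid S)=F(S\cup\{i\})-F(S)$ and $y(A)=\sum_{i\in A}y_i$. The base polytope is

$$\mathcal B(F)=\{\mathbf y: y(A)\le F(A)\text{ for all }A,\ y(V)=F(V)\}.$$

A set $A$ is *tight* for $\mathbf y$ if $y(A)=F(A)$. For an ordering $\sigma$ of $V$, let $\sigma_{<i}$ be the set of elements preceding $i$. The greedy vector $\mathbf f(\sigma)$ has entries $F(i\mid\sigma_{<i})$. We say that $\sigma$ *sorts* $\mathbf p$ if it lists the coordinates in non-increasing order. The Lovász extension is $f(\mathbf p)=\max_{\mathbf y\in\mathcal B(F)}\langle\mathbf y,\mathbf p\rangle$.

Let $\mathbf y_F$ be the point of least Euclidean norm in $\mathcal B(F)$. The layer of [1] outputs the marginals $\mathbf p_F=\operatorname{sig}(-\mathbf y_F)$, where $\operatorname{sig}(u)=1/(1+e^{-u})$ acts coordinatewise.

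**Lemma 1** ([20, 21]). *Let $F$ be submodular.*

*(a) Every $\mathbf f(\sigma)$ lies in $\mathcal B(F)$, and $f(\mathbf p)=\langle\mathbf f(\sigma),\mathbf p\rangle$ if $\sigma$ sorts $\mathbf p$. On $[0,1]^n$ we have $f(\mathbf p)=\int_0^1F(\{i:p_i>t\})\,dt$.*

*(b) The level sets of $\mathbf p_F$ are tight for $\mathbf y_F$, so $f(\mathbf p_F)=\langle\mathbf y_F,\mathbf p_F\rangle$. The set $\{i:[\mathbf y_F]_i<0\}$ is the smallest minimizer of $F$.*

*(c) In oracle-polynomial time one can compute $\mathbf y_F$ and write it as a convex combination of vectors $\mathbf f(\sigma)$, where each $\sigma$ sorts $\mathbf p_F$.*

Part (c) is the constructive Carathéodory theorem applied to the face of $\mathcal B(F)$ that maximizes $\langle\cdot,\mathbf p_F\rangle$.

**Data and loss.** Pairs $(\mathbf x,A)$ are drawn independently from an arbitrary distribution. A *$k$-label example* is $(\mathbf x,I,A\cap I)$, where $I$ is an independent, uniformly random $k$-subset of $V$. Let $\boldsymbol\mu(\mathbf x)=\mathbb E[\mathbf 1_A\mid\mathbf x]$ be the true marginals. Define

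$$\operatorname{CE}(\boldsymbol\mu,\mathbf p)=-\sum_i\big[\mu_i\log p_i+(1-\mu_i)\log(1-p_i)\big],\qquad \mathcal L(\mathbf p)=\tfrac1n\,\mathbb E\operatorname{CE}(\boldsymbol\mu(\mathbf x),\mathbf p(\mathbf x)),$$

and $H(\mathbf p)=\operatorname{CE}(\mathbf p,\mathbf p)$. For an input-dependent $F$, the quantity $\mathcal L(F)=\mathcal L(\mathbf p_F)$ is the bi-level objective of [1]. The data have *margin* $\gamma>0$ under $F$ if almost surely

$$F(A';\mathbf x)\ge F(A;\mathbf x)+\gamma\,|A'\triangle A|\quad\text{for all }A'\subseteq V.$$

**The LWE assumption** [22]. For every constant $C$ there are primes $q=q(m)$ with $m^C\le q\le m^{O(1)}$, and efficiently samplable noise $e$ with $|e|\le q/10$, such that the following holds. For a uniform secret $\mathbf s\in\mathbb Z_q^m$, polynomial-size circuits cannot distinguish polynomially many pairs $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)$, with $\mathbf a$ uniform, from uniform pairs. For a residue, $|\cdot|$ denotes the least absolute value of a representative.

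## 3 Learning Min-Norm Layers from One Label

The following inequality underlies all of our submodular algorithms.

**Lemma 2.** *Let $F$ be submodular and $\boldsymbol\mu\in[0,1]^n$. Let $\mathbf p=\operatorname{sig}(\mathbf z)$ for any $\mathbf z\in\mathbb R^n$, and let $\sigma$ sort $\mathbf p$. Then*

$$\operatorname{CE}(\boldsymbol\mu,\mathbf p)\le\operatorname{CE}(\boldsymbol\mu,\mathbf p_F)+\big[f(\boldsymbol\mu)-\langle\mathbf y_F,\boldsymbol\mu\rangle\big]+\langle\mathbf p-\boldsymbol\mu,\ \mathbf f(\sigma)+\mathbf z\rangle .$$

*Proof.* Write $\mathbf y=\mathbf y_F$ and $Z=\sum_i\log(1+e^{-y_i})$. Then $\operatorname{CE}(\mathbf v,\mathbf p_F)=Z+\langle\mathbf y,\mathbf v\rangle$ for every $\mathbf v\in[0,1]^n$. Since $H(\mathbf p)\le\operatorname{CE}(\mathbf p,\mathbf p_F)$,

$$\langle\mathbf p-\boldsymbol\mu,\mathbf z\rangle=\operatorname{CE}(\boldsymbol\mu,\mathbf p)-H(\mathbf p)\ge\operatorname{CE}(\boldsymbol\mu,\mathbf p)-Z-\langle\mathbf y,\mathbf p\rangle.$$

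By Lemma 1(a),

$$\langle\mathbf p-\boldsymbol\mu,\mathbf f(\sigma)\rangle\ge f(\mathbf p)-f(\boldsymbol\mu)\ge\langle\mathbf y,\mathbf p\rangle-f(\boldsymbol\mu).$$

Add the two bounds and substitute $Z=\operatorname{CE}(\boldsymbol\mu,\mathbf p_F)-\langle\mathbf y,\boldsymbol\mu\rangle$. ∎

The last term of the lemma is linear in $\boldsymbol\mu$, so one label estimates it without bias. The middle term does not depend on our prediction. We call its average the *slack*,

$$\Delta(F)=\tfrac1n\,\mathbb E\big[f(\boldsymbol\mu)-\langle\mathbf y_F,\boldsymbol\mu\rangle\big]\ge0 .$$

By Lemma 1(a), the slack vanishes exactly when the level sets of the true marginals are almost surely tight for $\mathbf y_F$. This includes the *well-specified* case $\boldsymbol\mu=\mathbf p_F$, in which the labels of different pixels may still be arbitrarily correlated.

**Mixtures.** Take the model (1). Let $\Theta$ be a closed convex set with $\mathbf 0\in\Theta$, contained in the ball of radius $B$, on which $F_{\boldsymbol\theta}$ is submodular for every input. Assume that $\boldsymbol\phi(\mathbf x,i,S)=(G_j(i\mid S;\mathbf x))_{j=1}^d$ has norm at most $R$. Starting from $\boldsymbol\theta_1=\mathbf 0$, process the one-label examples $(\mathbf x_t,i_t,\beta_t)$, where $\beta_t=[\![i_t\in A_t]\!]$, as follows.

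1. Compute the min-norm point $\mathbf y_t$ of $F_{\boldsymbol\theta_t}(\cdot\,;\mathbf x_t)$, and set $\mathbf p_t=\operatorname{sig}(-\mathbf y_t)$.
2. Use Lemma 1(c) to draw an ordering $\sigma$ that sorts $\mathbf p_t$ and satisfies $\mathbb E\,\mathbf f_{\boldsymbol\theta_t}(\sigma)=\mathbf y_t$.
3. Set $\mathbf g_t=(\beta_t-p_{t,i_t})\,\boldsymbol\phi(\mathbf x_t,i_t,\sigma_{<i_t})$, and let $\boldsymbol\theta_{t+1}$ be the projection of $\boldsymbol\theta_t-\eta\mathbf g_t$ onto $\Theta$.

The approximate Jacobian of [1] is $\Lambda\,\partial\mathbf f_{\boldsymbol\theta}(\sigma)/\partial\boldsymbol\theta$, where $\Lambda$ averages over the blocks of equal coordinates of $\mathbf y_t$. The update above deletes $\Lambda$ and randomizes the order within the blocks. Given evaluation oracles and the projection, each step takes polynomial time.

**Theorem 1.** *Run $N$ steps with $\eta=B/(R\sqrt N)$, and draw $\tau$ uniformly from $\{1,\dots,N\}$. For every data distribution and every $\boldsymbol\theta\in\Theta$,*

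$$\mathbb E\,\mathcal L(F_{\boldsymbol\theta_\tau})\le\mathcal L(F_{\boldsymbol\theta})+\Delta(F_{\boldsymbol\theta})+\frac{BR}{\sqrt N}.$$

*In particular, if some $\boldsymbol\theta\in\Theta$ is well specified, the expected loss is within $BR/\sqrt N$ of the global minimum.*

*Proof.* Condition on $\boldsymbol\theta_t$ and $\mathbf x_t$. The pixel $i_t$ is uniform and independent of $\sigma$, and the term $G_0$ cancels in differences. Hence

$$n\,\mathbb E\langle\boldsymbol\theta_t-\boldsymbol\theta,\mathbf g_t\rangle=\mathbb E_\sigma\langle\boldsymbol\mu-\mathbf p_t,\ \mathbf f_{\boldsymbol\theta_t}(\sigma)-\mathbf f_{\boldsymbol\theta}(\sigma)\rangle=\mathbb E_\sigma\langle\mathbf p_t-\boldsymbol\mu,\ \mathbf f_{\boldsymbol\theta}(\sigma)-\mathbf y_t\rangle.$$

Apply Lemma 2 with $F=F_{\boldsymbol\theta}$ and $\mathbf z=-\mathbf y_t$, and take full expectations:

$$\mathbb E\langle\boldsymbol\theta_t-\boldsymbol\theta,\mathbf g_t\rangle\ge\mathbb E\,\mathcal L(F_{\boldsymbol\theta_t})-\mathcal L(F_{\boldsymbol\theta})-\Delta(F_{\boldsymbol\theta}).$$

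On the other hand, projected gradient steps [23] satisfy

$$\sum_{t=1}^N\langle\boldsymbol\theta_t-\boldsymbol\theta,\mathbf g_t\rangle\le\frac{B^2}{2\eta}+\frac{\eta NR^2}2=BR\sqrt N.$$

Averaging over $t$ proves the claim. ∎

The bound has no explicit dependence on the number of pixels or the order of the potentials. Rescaling the energy gives a result for discrete predictions.

**Corollary 1.** *Suppose that the data have margin $\gamma$ under $F_{\boldsymbol\theta^*}$ for some $\boldsymbol\theta^*\in\Theta$. Run the algorithm on $\lambda F_{\boldsymbol\theta}$ with $\lambda=(\log N)/(2\gamma)$ and $N\ge2$. The smallest minimizer of $F_{\boldsymbol\theta_\tau}$ then mislabels an expected fraction of at most $(2+BR\gamma^{-1}\log N)/\sqrt N$ of the pixels.*

**Beyond mixtures.** Let $\mathcal F$ be any class of input-dependent submodular functions with marginal gains in $[-M,M]$, where $M\ge1$. An *$\varepsilon$-agnostic learner for the gains* receives samples $((\mathbf x,i,S),\rho)$ from an arbitrary distribution with $|\rho|\le1$. It returns a function $h$ with values in $[-M,M]$ such that, in expectation over its samples,

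$$\mathbb E[\rho\,h(\mathbf x,i,S)]\ge\sup_{F\in\mathcal F}\mathbb E[\rho\,F(i\mid S;\mathbf x)]-\varepsilon.$$

**Theorem 2.** *From one-label examples, $\lceil4M^2/\varepsilon^2\rceil$ calls to such a learner and polynomial additional work, one can build a predictor $\bar{\mathbf p}$ with*

$$\mathbb E\,\mathcal L(\bar{\mathbf p})\le\inf_{F\in\mathcal F}\big[\mathcal L(F)+\Delta(F)\big]+2\varepsilon.$$

The predictor $\bar{\mathbf p}$ need not itself be a min-norm layer, and the functions $h$ need not be submodular.

## 4 The Dichotomy

Fix a finite set $\Gamma$ of rational-valued potentials, each a function of finitely many bits. Let $\deg\Gamma$ be the largest degree of their multilinear polynomials.

**Definition 1.** A *$\Gamma$-mixture* is a model (1) with $\Theta=\{\boldsymbol\theta\ge\mathbf 0:\|\boldsymbol\theta\|\le B\}$. Each $G_j(\cdot\,;\mathbf x)$ is a sum of unary terms of either sign and of non-negative multiples of potentials from $\Gamma$, each applied to distinct pixels. Its *size* is an upper bound on $n$, $d$, $B$, the total absolute weight of the terms, and the time needed to list them from $\mathbf x$.

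**Definition 2.** We say that *$k$ labels suffice for $\Gamma$* if some learner has the following guarantee. It is given a $\Gamma$-mixture, parameters $\gamma$ and $\varepsilon$, and an oracle that minimizes $F_{\boldsymbol\theta}(\cdot\,;\mathbf x)$ for any $\boldsymbol\theta\in\Theta$. It receives $k$-label examples that have margin $\gamma$ under an unknown $\boldsymbol\theta^*\in\Theta$. In time polynomial in the size, $1/\gamma$ and $1/\varepsilon$, it returns a polynomial-time predictor that mislabels an expected fraction of at most $\varepsilon$ of the pixels.

The oracle removes inference as a source of hardness, and the predictor may have any form.

**Theorem 3.** *Let $r=\deg\Gamma$.*

*(a) If every potential in $\Gamma$ is submodular, one label suffices, and the oracle is not needed.*

*(b) For every $\Gamma$, $\max\{r,1\}$ labels suffice.*

*(c) Assume LWE. If some potential in $\Gamma$ is not submodular, then $r\ge2$ and $r-1$ labels do not suffice. More strongly, there are $\Gamma$-mixtures of polynomial size, with margin $1/n$ and a polynomial-time minimization algorithm, on which no polynomial-time learner attains error $1/2-\delta$ for any constant $\delta>0$.*

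Part (a) is Corollary 1. For part (b), $r$ labels give unbiased estimates of all the features $G_j(A;\mathbf x)$. The work lies in part (c).

*Proof sketch of (c); details in Appendix A.* First we show that $\Gamma$ can express every function of $r$ bits. The only auxiliary pixels needed are constants and complements, and these leak nothing.

We then build an energy whose minimizer decrypts LWE ciphertexts, with the secret key stored in $\boldsymbol\theta^*$. Its variables hold partial sums of inner products with the key. Each partial sum is masked by a linear form in $r-1$ random seeds, chosen so that any $r-1$ variables are uniformly distributed. Two consecutive masks involve one of the seeds in the same way, so checking a step takes only $r$ variables.

The seeds are the plaintexts themselves. This is circular, and an acyclic computation could not use them before it had decrypted them. A minimizer can, because it only has to be the unique solution of the constraints. Finally, an invertible linear change of the LWE samples produces the input together with any $r-1$ variables, without knowledge of the key. ∎

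## 5 Analysis

Theorem 1 departs from exact maximum likelihood in three ways. It discards part of the gradient, it predicts with variational marginals, and it pays the slack. We examine each in turn.

### 5.1 Why not follow the gradient?

**Proposition 1.** *There are well-specified two-pixel graph-cut mixtures with $BR=2$ and $d$ parameters that have the following property. A method that accesses the problem only through exact values and derivatives of $\mathcal L(F_{\boldsymbol\theta})$, at points of $\Theta$, needs $e^{\Omega(d)}$ queries to come within $0.1$ of the optimum with probability $1/2$.*

The reason is that a fused block does not react to small changes of the forces inside it. The matrix $\Lambda$ records this faithfully, and thereby removes the signal that our update uses.

### 5.2 Why not learn the exact marginals?

Suppose that the labels come from the log-supermodular distribution $P(A\mid\mathbf x)\propto\exp(-F_{\boldsymbol\theta^*}(A;\mathbf x))$. One might expect the cost of inference to be the only obstacle to learning its marginals. There is a second obstacle.

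**Theorem 4.** *Assume LWE. There are graph-cut mixtures of polynomial size with the following properties.*

- *Exact marginals can be computed in polynomial time for every $\boldsymbol\theta\in\Theta$.*
- *Under $\boldsymbol\theta^*$, the graph is always a disjoint union of cycles.*
- *From one-label examples with $A\sim P(\cdot\mid\mathbf x)$, no polynomial-time learner attains $\mathbb E\,\mathcal L(\mathbf p)\le\mathcal L(\boldsymbol\mu)+1/200$.*

For the same mixtures, Theorem 1 learns the well-specified *variational* model in polynomial time. The proof exploits the fact that exact marginals distinguish five short cycles from one long cycle, while all pixels within either graph look alike.

### 5.3 Can the slack be dropped?

**Proposition 2.** *Assume LWE. There are two-pixel graph-cut mixtures of polynomial size, and an inverse-polynomial $\varepsilon$, for which no polynomial-time learner guarantees*

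$$\mathbb E\,\mathcal L(\mathbf p)\le\min_{\boldsymbol\theta\in\Theta}\mathcal L(F_{\boldsymbol\theta})+\varepsilon$$

*on every distribution, even when it sees both labels.*

## 6 Conclusion

For binary energies built from a finite family of potentials and learned with a margin, LWE implies that the number of labels needed per example is one in the submodular case and the full degree otherwise. Submodularity therefore matters for learning independently of its role in inference.

The results have limits. The running times are polynomial in the inverse margin, and we do not know whether one label suffices without a margin. The revealed pixels are uniformly random, which does not model an annotator's scribbles. The hard instances are worst-case constructions, and we have not evaluated the update experimentally. The classification for larger label sets remains open. So does the question of whether two labels suffice to learn the exact marginals of higher-order log-supermodular models, given an inference oracle.

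## A Proofs

### A.1 Upper bounds

*Proof of Corollary 1.* Put $F=\lambda F_{\boldsymbol\theta^*}$ and $\mathbf p=\mathbf p_F$. The margin makes $A$ the unique minimizer, so $\boldsymbol\mu=\mathbf 1_A$. Integrating the margin inequality over the level sets of $\mathbf p$ gives

$$f(\mathbf p)\ge F(A)+\lambda\gamma\|\mathbf p-\mathbf 1_A\|_1.$$

With $Z$ as in Lemma 2, Lemma 1(b) gives $Z=H(\mathbf p)-f(\mathbf p)$. Therefore

$$\mathcal L(F)+\Delta(F)=\tfrac1n\mathbb E[Z+F(A)]\le\tfrac1n\mathbb E\big[H(\mathbf p)-\lambda\gamma\|\mathbf p-\mathbf 1_A\|_1\big]\le\log(1+e^{-\lambda\gamma})\le N^{-1/2}.$$

The second inequality maximizes over each coordinate of $\mathbf p$ separately. Theorem 1, with $R$ replaced by $\lambda R$, bounds the expected loss by $(1+\lambda BR)/\sqrt N$. The smallest minimizer consists of the pixels with predicted probability above $1/2$. Each mislabelled pixel thus contributes at least $\log2$ to the cross-entropy. Dividing by $\log 2$ gives the claim. ∎

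*Proof of Theorem 2.* Let $K=\lceil4M^2/\varepsilon^2\rceil$, $\eta=1/(M\sqrt K)\le1$ and $\mathbf z^1(\mathbf x)=\mathbf 0$. At stage $k$, let $\mathbf p^k=\operatorname{sig}(\mathbf z^k)$ and let $\sigma^k$ sort it, with ties broken by index. Turn fresh one-label examples $(\mathbf x,i,\beta)$ into samples $((\mathbf x,i,\sigma^k_{<i}),\,p^k_i-\beta)$, and call the learner to obtain $h_k$. Set

$$g_i^k=z_i^k+h_k(\mathbf x,i,\sigma^k_{<i}),\qquad\mathbf z^{k+1}=\mathbf z^k-\eta\mathbf g^k.$$

By induction $|z_i^k|\le M$, so $|g_i^k|\le2M$. The learner's guarantee and Lemma 2 give, for every $F\in\mathcal F$,

$$\mathbb E\,\mathcal L(\mathbf p^k)\le\mathcal L(F)+\Delta(F)+\varepsilon+\tfrac1n\mathbb E\langle\mathbf p^k-\boldsymbol\mu,\mathbf g^k\rangle.$$

The function $\varphi(z)=\log(1+e^z)-\mu_iz$ is non-negative. It satisfies $\varphi(0)=\log2$, $\varphi'(z)=\operatorname{sig}(z)-\mu_i$ and $\varphi''\le1/4$. Hence

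$$\eta(p_i^k-\mu_i)g_i^k\le\varphi(z_i^k)-\varphi(z_i^{k+1})+\eta^2M^2/2.$$

Telescoping shows that the average of $(p_i^k-\mu_i)g_i^k$ over $k$ is at most $(\log2+\tfrac12)M/\sqrt K\le\varepsilon$. Since $\mathcal L$ is convex in the predicted probabilities, $\bar{\mathbf p}=\frac1K\sum_k\mathbf p^k$ has the stated loss. ∎

*Proof of Theorem 3(a) and (b).* In case (a), every $F_{\boldsymbol\theta}$ is submodular and $R$ is polynomial in the size. So Corollary 1 applies.

For (b), we may assume $1\le r\le n$. Write

$$G_j(A;\mathbf x)=\sum_{|S|\le r}c_{j,S}(\mathbf x)[\![S\subseteq A]\!].$$

Replacing $[\![S\subseteq A]\!]$ by $[\![S\subseteq A\cap I]\!]/\Pr(S\subseteq I)$ gives an unbiased estimate $\widehat G_j$. It is polynomially bounded, because $\Pr(S\subseteq I)\ge n^{-r}$.

At step $t$, let the oracle return a minimizer $\widehat A_t$ of $F_{\boldsymbol\theta_t}(\cdot\,;\mathbf x_t)$. Take a projected gradient step with $\mathbf g_t=(\widehat G_j-G_j(\widehat A_t;\mathbf x_t))_{j=1}^d$. Averaging over $I$,

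$$\mathbb E\langle\boldsymbol\theta_t-\boldsymbol\theta^*,\mathbf g_t\rangle=\big[F_{\boldsymbol\theta_t}(A_t)-F_{\boldsymbol\theta_t}(\widehat A_t)\big]+\big[F_{\boldsymbol\theta^*}(\widehat A_t)-F_{\boldsymbol\theta^*}(A_t)\big]\ge\gamma|\widehat A_t\triangle A_t|.$$

The regret bound used in Theorem 1 shows that a random iterate has expected error at most $\operatorname{poly}(\text{size})/(\gamma\sqrt N)$. ∎

### A.2 The lower bound in Theorem 3

Assume that $\Gamma$ contains a non-submodular potential. Functions of degree at most one are modular, so $r\ge2$.

**Step 1: what $\Gamma$ expresses.** Represent each *logical bit* by two pixels. Add constant pixels intended to be $0$, and others intended to be $1$, taking as many of each as the largest arity in $\Gamma$. Call a configuration *regular* if the constant pixels have their intended values and every pair is complementary. A *$\Gamma$-sum* is a sum of terms as in Definition 1. We ignore additive constants.

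**Lemma 3.** *Some $\Gamma$-sum of polynomial size is $0$ on regular configurations and at least $1$ on all others. Moreover, every function of at most $r$ logical bits agrees on regular configurations with a $\Gamma$-sum, whose weights are at most a constant times the largest absolute value of the function.*

*Proof.* A non-submodular potential has two arguments $\xi,\xi'$, and a setting of the others, under which it equals $c\,\xi\xi'$ plus unary terms, with $c>0$. Feed the constant pixels into the other arguments. Since $[\![\xi=\xi']\!]=2\xi\xi'-\xi-\xi'+1$, we can count the non-complementary pairs whenever the constant pixels are correct. Add unary penalties on the constant pixels that exceed the range of this sum by $1$. This proves the first claim.

For the second claim, write bits as $\pm1$. Choose a potential of degree $r$ and a monomial of degree $r$ with coefficient $c'\ne0$. Fix the other arguments to constants. This leaves a function $U$ of $r$ bits whose top coefficient is still $c'$. For either sign $\tau$,

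$$\sum_{\boldsymbol\epsilon\in\{\pm1\}^r:\ \prod_i\epsilon_i=\tau}U(\epsilon_1\xi_1,\dots,\epsilon_r\xi_r)=\text{const}+2^{r-1}\tau c'\,\xi_1\cdots\xi_r,$$

because all other non-constant monomials cancel. The left side is a $\Gamma$-sum, as complements are available. Replacing some $\xi_i$ by constants gives the shorter parities, again with both signs. The Fourier expansion of the desired function completes the proof. ∎

**Step 2: inputs and variables.** Take LWE parameters with $q\ge m^r$, and let $\ell=\lfloor\log_2q\rfloor$. Let $\mathbf u_0,\dots,\mathbf u_{r-2}$ be the unit vectors of $\mathbb Z_q^{r-1}$. For $t=(j,l)$ with $0\le j\le r-2$ and $1\le l\le\ell$, put $\boldsymbol\lambda_t=2^l\mathbf u_j$. The first entry of $\boldsymbol\lambda_t$ is never $1$, because $2\le2^l<q$.

Fix a key $\mathbf s$. To draw an input, choose uniform seeds $\mathbf w=(w_0,\dots,w_{r-2})\in\mathbb Z_q^{r-1}$. For each $t$, choose a uniform $\mathbf a_t\in\mathbb Z_q^m$ and noise $e_t$. The input is

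$$\mathbf x=(\mathbf a_t,b_t)_t,\qquad b_t=\langle\mathbf a_t,\mathbf s\rangle+\langle\boldsymbol\lambda_t,\mathbf w\rangle+e_t.\tag{2}$$

The model has *seed variables* $w_j$ and *chain variables* $v_{t,k}$ for $0\le k\le m$, all ranging over $\mathbb Z_q$. The intended value of a chain variable is

$$v_{t,k}=\langle\mathbf c_{t,k},\mathbf w\rangle+\sum_{h\le k}a_{t,h}s_h,\tag{3}$$

where the $\mathbf c_{t,k}\in\mathbb Z_q^{r-1}$ are public vectors with first entry $1$. We call $\mathbf c_{t,k}$ the *row* of $v_{t,k}$, and $\mathbf u_j$ the row of $w_j$.

**Lemma 4.** *For large $m$, the $\mathbf c_{t,k}$ can be chosen so that the rows of any $r-1$ distinct variables are linearly independent. They can moreover be chosen so that independence persists when any of the chain rows $\mathbf c_{t,k}$ among them are replaced by $\mathbf c_{t,k}-\boldsymbol\lambda_t$.*

*Proof.* Choose all entries but the first uniformly and independently. Each matrix in question has some distinct unit rows. Its other rows have a fixed non-zero first entry and free remaining entries.

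Assign the missing unit vectors bijectively to these other rows. Set the free part of each row equal to its assigned vector, or to zero if that vector is $\mathbf u_0$. The resulting matrix is invertible. So each determinant is a non-zero polynomial of degree at most $r-1$, and it vanishes with probability at most $(r-1)/q$ by the Schwartz–Zippel lemma.

There are $O(m\log m)$ variables, hence $O((m\log m)^{r-1})=o(q)$ matrices. A union bound finishes the proof. ∎

**Step 3: the energy.** Consider the following constraints, for every $t$, every $1\le k\le m$ and every $\zeta\in\mathbb Z_q$:

$$\begin{aligned}
&\text{start:}&&v_{t,0}=\langle\mathbf c_{t,0},\mathbf w\rangle,\\
&\text{step }(k,\zeta)\text{:}&&v_{t,k}-v_{t,k-1}=\langle\mathbf c_{t,k}-\mathbf c_{t,k-1},\mathbf w\rangle+a_{t,k}\zeta,\\
&\text{end:}&&|b_t-v_{t,m}+\langle\mathbf c_{t,m}-\boldsymbol\lambda_t,\mathbf w\rangle|\le q/10.
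\end{aligned}$$

Each involves at most $r$ variables. For the steps, this is because $w_0$ cancels.

Encode each variable by $q$ logical bits, exactly one of which should be on. Add *output* bits, each constrained to equal $[\![w_0<q/2]\!]$, where residues are represented in $\{0,\dots,q-1\}$. Take enough of them that their pixels form at least a $1-1/m$ fraction of all pixels.

On such encodings, the indicator that a constraint is violated is a sum of polynomially many functions of at most $r$ logical bits. By Lemma 3 it is a $\Gamma$-sum.

Let $G_{k,\zeta}$ count the violated steps $(k,\zeta)$ over all $t$. Let $\theta^*_{k,\zeta}=[\![s_k=\zeta]\!]$ and $B=\sqrt m$. Let $G_0$ count the violated start, end and output constraints, and add two penalties to it:

- For each variable, a multiple of the quadratic $(\text{number of its bits that are on}-1)^2$.
- A multiple of the regularity penalty from Lemma 3.

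Choose the first multiple, and then the second, large enough that for every $\boldsymbol\theta\in\Theta$ each invalid encoding costs at least $1$ more than each valid one. Polynomial weights suffice. We obtain a $\Gamma$-mixture of polynomial size.

*Minimization is easy.* For any $\boldsymbol\theta\in\Theta$, enumerate the $q^{r-1}$ values of the seeds. These fix the optimal outputs and leave disjoint chains, which dynamic programming solves. So the oracle can be simulated in polynomial time.

*The margin holds.* Under $\boldsymbol\theta^*$, the true seeds and the values (3) satisfy every constraint of non-zero weight. Consider any assignment that does so, with seeds $\mathbf w'$. Its start and step constraints force (3) with $\mathbf w'$ in place of $\mathbf w$. Its end constraints then give $|e_t+\langle\boldsymbol\lambda_t,\mathbf w-\mathbf w'\rangle|\le q/10$, so

$$|2^l(w_j-w'_j)|\le q/5\quad\text{for all }j\text{ and }1\le l\le\ell.$$

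Doubling a residue of absolute value at most $q/5$ does not wrap around. If $w_j\ne w'_j$, we would therefore have $|2^\ell(w_j-w'_j)|\ge2^{\ell-1}>q/4$, a contradiction. Hence the minimizer is unique, and every other configuration costs at least $1$ more. The margin is at least $1/n$.

**Step 4: simulating examples without the key.** In the minimizer, each pixel is a function of at most one variable. So $r-1$ revealed pixels are determined by a set $J$ of exactly $r-1$ variables, after padding if necessary.

Let $\mathbf M$ be the matrix of their rows, which is invertible by Lemma 4. Write $\mathbf a=(\mathbf a_t)_t$. By (3), the values of these variables are

$$\mathbf M\mathbf w+\mathbf P(\mathbf a)\mathbf s.$$

Here the row of $\mathbf P(\mathbf a)$ belonging to $v_{t,k}$ is $(a_{t,1},\dots,a_{t,k},0,\dots,0)$, and the row belonging to a seed is zero. Define a linear map $\mathbf a\mapsto\tilde{\mathbf a}$ by

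$$\tilde{\mathbf a}_t=\mathbf a_t-\mathbf P(\mathbf a)^{\!\top}\mathbf M^{-\top}\boldsymbol\lambda_t.\tag{4}$$

**Lemma 5.** *The map (4) is invertible.*

*Proof.* Suppose that $\tilde{\mathbf a}=\mathbf 0$. Fix a coordinate $h$, and let $\boldsymbol\omega$ be $\mathbf M^{-1}$ times the $h$-th column of $\mathbf P(\mathbf a)$. Equation (4) says that $a_{t,h}=\langle\boldsymbol\lambda_t,\boldsymbol\omega\rangle$ for every $t$.

For $v_{t,k}\in J$ with $k\ge h$, the definition of $\boldsymbol\omega$ gives $\langle\mathbf c_{t,k},\boldsymbol\omega\rangle=a_{t,h}$. Thus $\boldsymbol\omega$ is orthogonal to $\mathbf c_{t,k}-\boldsymbol\lambda_t$. For every other variable in $J$, the vector $\boldsymbol\omega$ is orthogonal to its unmodified row. Lemma 4 gives $\boldsymbol\omega=\mathbf 0$, so $a_{t,h}=0$ for all $t$. ∎

Suppose now that we are given pairs that are either LWE samples or uniform. We simulate one example as follows.

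1. Draw the revealed pixels and determine $J$.
2. Take fresh pairs $(\tilde{\mathbf a}_t,\tilde b_t)_t$, and solve (4) for $\mathbf a$.
3. Draw a uniform $\boldsymbol\xi\in\mathbb Z_q^{r-1}$, and set $b_t=\tilde b_t+\langle\boldsymbol\lambda_t,\mathbf M^{-1}\boldsymbol\xi\rangle$.
4. Output $\mathbf x=(\mathbf a_t,b_t)_t$, with labels computed as if the variables in $J$ had the values $\boldsymbol\xi$.

*If the pairs are LWE samples,* then $\mathbf a$ is uniform by Lemma 5. Define $\mathbf w=\mathbf M^{-1}(\boldsymbol\xi-\mathbf P(\mathbf a)\mathbf s)$. Given $\mathbf s$, $\mathbf a$ and the noise, this vector is uniform. By (4),

$$b_t=\langle\mathbf a_t,\mathbf s\rangle-\langle\boldsymbol\lambda_t,\mathbf M^{-1}\mathbf P(\mathbf a)\mathbf s\rangle+e_t+\langle\boldsymbol\lambda_t,\mathbf M^{-1}\boldsymbol\xi\rangle=\langle\mathbf a_t,\mathbf s\rangle+\langle\boldsymbol\lambda_t,\mathbf w\rangle+e_t.$$

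This is (2), and the variables in $J$ have the values $\mathbf M\mathbf w+\mathbf P(\mathbf a)\mathbf s=\boldsymbol\xi$. So the example has exactly the right distribution.

*If the pairs are uniform,* then $\mathbf x$ is uniform and independent of $\boldsymbol\xi$.

To finish, train a purported learner on simulated examples. Simulate one more example that reveals a uniformly random output pixel, and accept if the predictor labels that pixel correctly. In the LWE case, overall error $1/2-\delta$ gives acceptance probability at least $1/2+\delta-o(1)$. In the uniform case, the label is independent of the predictor and of the test input, so the acceptance probability is at most $1/2+1/q$. This contradicts LWE and proves Theorem 3(c). ∎

### A.3 Proofs for Section 5

*Proof of Proposition 1.* Use a single input and a uniformly random unit vector $\mathbf u\in\mathbb R^d$. For $\|\boldsymbol\theta\|\le2$, let

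$$F_{\boldsymbol\theta}(A)=[\![|A|=1]\!]+\langle\boldsymbol\theta,\mathbf u\rangle\big([\![1\in A]\!]-[\![2\in A]\!]\big).$$

Here $R=1$. The base polytope consists of the points $(y,-y)$ with $|y-\langle\boldsymbol\theta,\mathbf u\rangle|\le1$. Generate the labels with the marginals of $\boldsymbol\theta^*=2\mathbf u$. The optimal loss is then the binary entropy of $\operatorname{sig}(1)$, which is below $0.59$.

On the open set $|\langle\boldsymbol\theta,\mathbf u\rangle|<1$, the min-norm point is zero and the loss is constantly $\log2>0.69$. By the spherical cap bound, a fixed $\boldsymbol\theta\in\Theta$ lies outside this set with probability at most $2e^{-d/8}$.

Fix the method's randomness, and run it against the constant function $\log 2$. If it makes $T$ queries, then with probability at least $1-2(T+1)e^{-d/8}$ its queries and its output all lie in the flat set. In that event the real run is identical and fails. ∎

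The last two proofs encrypt a uniform bit $\nu$ as

$$\mathbf x=(\mathbf a,b),\qquad b=\langle\mathbf a,\mathbf s\rangle+e+\nu\lfloor q/2\rfloor \pmod q.$$

Pairs $(\mathbf x,\nu)$ can be generated from LWE samples. If the samples are replaced by uniform pairs, $\mathbf x$ becomes independent of $\nu$. So no efficient algorithm that sees polynomially many pairs $(\mathbf x,\nu)$ can predict a fresh $\nu$ with inverse-polynomial advantage.

*Proof of Theorem 4.* Decryption tests whether $|b-\langle\mathbf a,\mathbf s\rangle|>q/4$. As $q$ is polynomial, this is computable in $\mathrm{NC}^1$ from the bits of $(\mathbf s,\mathbf x)$. Barrington's theorem [24] gives a polynomially long sequence $\pi_1,\dots,\pi_T$ of permutations of five elements, each selected by one of these bits. Their composition is the identity if $\nu=0$ and a five-cycle if $\nu=1$. Pad with identities so that $T\ge m$.

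Let the pixels be $\mathbb Z_T\times\{1,\dots,5\}$, so $n=5T$. Join $(l-1,u)$ to $(l,\pi_l(u))$ by an edge of weight $n$. Put the edges selected by input bits, and those of the padding, into $G_0$. Put the edges selected when key bit $j$ has value $v$ into $G_{j,v}$, and set $\theta^*_{j,v}=[\![\text{key bit }j\text{ equals }v]\!]$. Finally add $-|A|/(2T)$ to $G_0$.

For every $\boldsymbol\theta\ge\mathbf 0$, edges join only consecutive layers of five pixels. So transfer matrices compute the exact marginals in polynomial time.

Under $\boldsymbol\theta^*$, the graph is five cycles of length $T$ if $\nu=0$, and one cycle of length $5T$ if $\nu=1$. By symmetry, all pixels have the same marginal $\mu^{(\nu)}$, which is computable and does not depend on the key.

On a cycle of length $L$, the two constant configurations have weights $1$ and $e^{L/(2T)}$. All other configurations together have weight at most $2^ne^{-2n+5/2}=o(1)$. Hence $\mu^{(0)}\to\operatorname{sig}(1/2)$ and $\mu^{(1)}\to\operatorname{sig}(5/2)$. For large $m$, these marginals differ by more than $1/4$.

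Given $(\mathbf x,\nu)$, we simulate a one-label example exactly by choosing a uniform pixel and a Bernoulli label with mean $\mu^{(\nu)}$. Suppose that a learner has expected excess loss at most $1/200$. Pinsker's inequality gives $\mathbb E(p_i-\mu^{(\nu)})^2\le1/400$ for a uniform pixel $i$. By Markov's inequality, $|p_i-\mu^{(\nu)}|<1/8$ with probability at least $0.84$. Choosing the nearer of the two marginals then predicts $\nu$ with that probability, which contradicts LWE. ∎

*Proof of Proposition 2.* We use a quadratic test for decryption, an idea from [25]. Label $\mathbf x$ by $A=\{1\}$ if $\nu=1$, and by $A=\{2\}$ otherwise. Represent $\mathbf a$, $b$ and $\mathbf s$ by integers in $\{0,\dots,q-1\}$.

When $\nu=1$, we have $b-\langle\mathbf a,\mathbf s\rangle-\lfloor q/2\rfloor=e+\kappa'q$ over the integers, where $\kappa'$ takes at most $mq+2$ values. Let $\kappa$ be the most likely one, and define

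$$h(\mathbf x)=(q/5)^2-\big(b-\langle\mathbf a,\mathbf s\rangle-\lfloor q/2\rfloor-\kappa q\big)^2.$$

For large $m$, we have $h\ge1$ if $\nu=1$ and $\kappa'=\kappa$, and $h<0$ otherwise. The first event has probability at least $1/(2mq+4)$.

The function $h$ is linear in the vector $\boldsymbol\theta^*$ of monomials of degree at most two in $(\mathbf s,\kappa)$, with polynomially bounded features. Let $W$ be a polynomial bound on $|h|$, and define

$$F(\emptyset)=F(V)=0,\qquad F(\{1\})=-h,\qquad F(\{2\})=h+W.$$

This is one edge of weight $W/2$ plus unary terms that are affine in the parameters. It is therefore submodular on any ball $\Theta$. Its min-norm point is $(-h_+,h_+)$, where $h_+=\max\{h,0\}$. Consequently

$$\mathcal L(F_{\boldsymbol\theta^*})\le\log2-2\varepsilon,\qquad\text{where }\ 2\varepsilon=\frac{\log2-\log(1+e^{-1})}{2mq+4}.$$

A learner with the stated guarantee would have expected loss at most $\log2-\varepsilon$. Since $-\log u\ge\log2+1-2u$, it would assign expected probability at least $1/2+\varepsilon/2$ to the correct label of a random pixel. Sampling that label from the prediction would guess $\nu$ with advantage $\varepsilon/2$, which contradicts LWE. ∎
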